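# Distributionally robust chance constrained geometric optimization with partially independent rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study geometric programs with a distributionally robust joint chance constraint in which only certain groups of rows are known to be independent. These groups form a simplicial complex. If every nonempty induced subcomplex has nonnegative reduced Euler characteristic, and the tolerance satisfies $\epsilon\le 1-1/\mathrm e$, then one posynomial inequality describes the admissible risk allocations. This gives an exact geometric programming reformulation when each row has either a known mean and nonnegative support, or moment bounds with an entrywise nonnegative reference covariance. For every other complex and every $\epsilon\in(0,1)$, no smooth change of variables makes the set of admissible allocations convex, and feasibility with several such chance constraints is NP-hard.

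For $K$ rows that are $q$-wise independent, $q<K$, convexity therefore depends on the parity of $q$. Under the above conditions on the rows and on $\epsilon$, odd $q$ leads to one geometric program and even $q$ leads to $K$ of them. For odd $q$ we find the exact tolerance at which convexity is lost. We also give a closed form for the largest probability of a union of $q$-wise independent events with unequal probabilities, and determine exactly when it is valid.

**Keywords:** Distributionally robust optimization; Joint chance constraints; Geometric programming; Limited independence; Bonferroni inequalities

## 1 Introduction

A geometric program minimizes a posynomial $g_0(t)$ over $t\in\mathbb R^M_{++}$ subject to $g_k(t)\le1$ for $k\in[K]=\{1,\dots,K\}$, where

$$g_k(t)=\sum_{i=1}^{I_k}c_i^kw_i^k,\qquad w_i^k=\prod_{j=1}^Mt_j^{a_{ij}^k}.$$

With nonnegative coefficients, it is convex in $\log t$ (Boyd et al., 2007). Suppose that the rows $c^k$ are random and that their joint distribution is only known to lie in a set $\mathcal F$. Following Liu et al. (2019), we consider, for $\epsilon\in(0,1)$,

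$$(JRGP)\qquad\min_{t\in\mathbb R^M_{++}}g_0(t)\quad\text{s.t.}\quad\inf_{F\in\mathcal F}\mathbb P_F\big(g_k(t)\le1,\ k\in[K]\big)\ge1-\epsilon.\tag{1}$$

Our results concern the constraint, so we take $g_0$ deterministic.

**Example:** We maximize the volume $hw\zeta$ of a box. The constraints $c^1hw\le1$, $c^2h\zeta\le1$ and $c^3w\zeta\le1$ must hold jointly with probability $0.95$, where the $c^k$ are nonnegative with a common known mean. If nothing is known about their dependence, the unique optimal box is a cube. The same holds if they are mutually independent. If they are only pairwise independent, there are exactly three optimal boxes, and none is a cube (Section 6).

Thus an assumption lying between two convex models can give a nonconvex one. We ask which independence information preserves convexity.

An *independence pattern* is a family $\Delta$ of subsets of $[K]$ that contains all singletons and is closed under taking subsets. For each $S\in\Delta$, the rows $c^k$, $k\in S$, are assumed mutually independent. For nonempty $W\subseteq[K]$, let

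$$\chi_\Delta(W)=\sum_{S\in\Delta,\ S\subseteq W}(-1)^{|S|-1},\tag{2}$$

where $S=\emptyset$ contributes $-1$. This is the reduced Euler characteristic of the subcomplex induced on $W$. We call $\Delta$ *Euler-nonnegative* if $\chi_\Delta(W)\ge0$ for every nonempty $W$.

For $\epsilon\le1-1/\mathrm e\approx0.632$, we prove that the set of admissible allocations of risk among the rows can be made convex exactly when $\Delta$ is Euler-nonnegative. The numbers $\chi_\Delta(W)$ then appear as coefficients of a posynomial constraint.

## 2 Literature review

Liu et al. (2016) treated joint chance constrained geometric programs with independent normal rows. Liu et al. (2019) derived distributionally robust counterparts for several uncertainty sets. Assumptions 2, 6, 8 and 11 of that preprint are worded in terms of pairwise independence, while the proofs multiply the probabilities of all the rows. We therefore read those results as statements about mutual independence. The two notions agree for $K=2$, the case of their experiments.

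The published version (Liu et al., 2022) and Valli et al. (2026) also treat arbitrary dependence between rows. For linear constraints, Xie et al. (2022) studied risk allocation under the union bound, and Hanasusanto et al. (2017) identified tractable and NP-hard moment models. Henrion and Strugarek (2008) proved convexity at small tolerances for a class of constraints with independent random variables.

The probabilistic problem behind (1) is to bound the probability of a union, which Hailperin (1965) formulated as a linear program. Bounds based on stars, trees and chordal graphs are due to Kounias (1968), Hunter (1976) and Dohmen (2002), and Naiman and Wynn (1997) derived inclusion–exclusion inequalities from simplicial complexes.

For $q$-wise independent events with equal probabilities, see Benjamini et al. (2012). For unequal probabilities, the exact results known to us, apart from $q=1$ and $q=K$, are those of Ramachandra and Natarajan (2023) for $q=2$ and of Natarajan et al. (2023) for $q=K-1$. We borrow two constructions: the inclusion–exclusion measure of Shearer (1985), and the rescaled product measure of Ramachandra and Natarajan (2023).

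We know of no earlier convexity classification for the patterns between arbitrary dependence and mutual independence. Section 3 gives one for $\epsilon\le1-1/\mathrm e$. Section 4 obtains the sharp union bound for every $q$, on an exactly determined range of probabilities, and derives compact reformulations. Section 5 proves the hardness results, and Section 6 solves the example.

## 3 Uncertainty sets with an independence pattern

**Assumption 1.** Nonempty sets of distributions $\mathcal F_1,\dots,\mathcal F_K$ and a pattern $\Delta$ are given. The set $\mathcal F$ consists of all joint distributions under which each $c^k$ has a distribution in $\mathcal F_k$ and, for each $S\in\Delta$, the vectors $c^k$, $k\in S$, are mutually independent.

For explicit reformulations we use two of the uncertainty sets in Liu et al. (2019).

**Assumption 2.** Each $\mathcal F_k$ consists of all distributions satisfying one of the following specifications.

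(a) $\mathbb P(c^k\ge0)=1$ and $\mathbb E[c^k]=\mu^k$, where $\mu^k>0$.

(b) $(\mathbb E[c^k]-\mu^k)^\top(\Gamma^k)^{-1}(\mathbb E[c^k]-\mu^k)\le\pi_1^k$ and $\operatorname{Cov}[c^k]\preceq\pi_2^k\Gamma^k$. Here $\mu^k\ge0$, $\pi_1^k\ge0$, $\pi_2^k\ge1$, and $\Gamma^k$ is positive definite with nonnegative entries.

### 3.1 Reduction to risk allocations

Write $x^S=\prod_{k\in S}x_k$. For a signed measure $\nu$ on the subsets of $[K]$, we call $\hat\nu(S)=\sum_{W\supseteq S}\nu(W)$ its *moments*. Any choice of moments determines exactly one signed measure, namely

$$\nu(W)=\sum_{S\supseteq W}(-1)^{|S\setminus W|}\hat\nu(S).\tag{3}$$

We think of $W$ as the set of violated rows. For $p\in[0,1]^K$, define

$$R_\Delta(p)=\min\big\{\nu(\emptyset):\ \nu\ge0,\ \hat\nu(S)=p^S\text{ for all }S\in\Delta\big\}.\tag{4}$$

The product measure is feasible, so $R_\Delta(p)\le\prod_k(1-p_k)$.

Our variables are the odds $z_k=p_k/(1-p_k)$. Put $p_k(z)=z_k/(1+z_k)$ and $\Pi(z)=\prod_k(1+z_k)$. The set of *admissible risk allocations* is

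$$C_\Delta(\epsilon)=\{z\in\mathbb R^K_{++}:R_\Delta(p(z))\ge1-\epsilon\}.$$

For $\lambda\in\mathbb R^\Delta$ and $W\ne\emptyset$, let $\gamma_\lambda(W)=-\sum_{S\in\Delta,\,S\subseteq W}\lambda_S$. Every $\nu$ feasible in (4) satisfies

$$\sum_{S\in\Delta}\lambda_Sp^S=\lambda_\emptyset\,\nu(\emptyset)-\sum_{W\ne\emptyset}\gamma_\lambda(W)\nu(W).\tag{5}$$

If $\lambda_\emptyset=1$, the product measure $\nu(W)=z^W/\Pi(z)$ gives

$$\sum_{S\in\Delta}\lambda_S\,p(z)^S=\frac{1-G_\lambda(z)}{\Pi(z)},\qquad G_\lambda(z)=\sum_{W\ne\emptyset}\gamma_\lambda(W)z^W.\tag{6}$$

**Lemma 1.** There is a finite nonempty set $\Lambda$ of vectors with $\lambda_\emptyset=1$ and $\gamma_\lambda\ge0$ such that

$$R_\Delta(p)=\max\Big\{0,\ \max_{\lambda\in\Lambda}\sum_{S\in\Delta}\lambda_Sp^S\Big\},\qquad p\in[0,1]^K.$$

The function $R_\Delta$ is continuous and nonincreasing. If $p\le p'$, $p\ne p'$ and $R_\Delta(p')>0$, then $R_\Delta(p)>R_\Delta(p')$. Moreover,

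$$C_\Delta(\epsilon)=\bigcup_{\lambda\in\Lambda}\{z>0:h_\lambda(z)\le1\},\qquad h_\lambda=(1-\epsilon)\Pi+G_\lambda.\tag{7}$$

*Proof.* The dual of (4) maximizes $\sum_S\lambda_Sp^S$ subject to $\lambda_\emptyset\le1$ and $\gamma_\lambda\ge0$. This polyhedron contains $0$ and does not depend on $p$. It contains no line, because the constraints indexed by $W\in\Delta$ form a nonsingular triangular system. Hence the maximum is attained at a vertex $\lambda$.

If the maximum is positive, (5) gives $\lambda_\emptyset>0$. Since $\lambda/\lambda_\emptyset$ is also feasible, optimality forces $\lambda_\emptyset=1$. We take for $\Lambda$ the vertices with $\lambda_\emptyset=1$, which exist because $R_\Delta(0)=1$. The remaining claims follow from (6) and from the fact that $R_\Delta(p)=0$ when some $p_k=1$. $\square$

Let $\bar p_k(t)=\sup_{F_k\in\mathcal F_k}\mathbb P_{F_k}(g_k(t)>1)$.

**Proposition 1.** Under Assumption 1, the infimum in (1) equals $R_\Delta(\bar p(t))$.

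*Proof.* For $F\in\mathcal F$, the distribution of the set of violated rows is feasible in (4) for some $p\le\bar p(t)$. By monotonicity, the infimum is at least $R_\Delta(\bar p(t))$.

Conversely, choose $F_k\in\mathcal F_k$ with violation probabilities $p_k$, and draw $W$ from an optimal solution of (4). Given $W$, draw the rows independently. Row $k$ is drawn from $F_k$ conditioned on $g_k(t)>1$ if $k\in W$, and conditioned on $g_k(t)\le1$ otherwise. Almost surely no null event is conditioned on.

Each row has distribution $F_k$. For $S\in\Delta$, the events $\{k\in W\}$, $k\in S$, are independent, and hence so are the corresponding rows. This joint distribution lies in $\mathcal F$ and satisfies all rows with probability $R_\Delta(p)$. Now let $p\to\bar p(t)$. $\square$

Under Assumption 2 we have $\bar p_k(t)>0$. Thus $t$ is feasible exactly when $\bar p(t)\le p(z)$ for some $z\in C_\Delta(\epsilon)$.

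In case (a), $\bar p_k(t)=\min\{1,(\mu^k)^\top w^k\}$. The upper bound is Markov's inequality. It is approached by taking $c^k=\mu^k/\theta$ with probability $\theta$ and $c^k=0$ otherwise, for $\theta$ just below the bound. So $\bar p_k(t)\le p_k(z)$ reads

$$(1+z_k^{-1})(\mu^k)^\top w^k\le1.\tag{8a}$$

In case (b), the one-sided Chebyshev inequality shows, for $\eta\in(0,1)$, that $\bar p_k(t)\le\eta$ exactly when

$$(\mu^k)^\top w^k+\Big(\sqrt{\pi_1^k}+\sqrt{\pi_2^k(1-\eta)/\eta}\Big)\sqrt{(w^k)^\top\Gamma^kw^k}\le1$$

(Liu et al., 2019, proofs of Theorems 1 and 2). With an auxiliary variable $s_k>0$, the condition $\bar p_k(t)\le p_k(z)$ becomes

$$(\mu^k)^\top w^k+\Big(\sqrt{\pi_1^k}+\sqrt{\pi_2^k}\,z_k^{-1/2}\Big)s_k\le1,\qquad s_k^{-2}(w^k)^\top\Gamma^kw^k\le1.\tag{8b}$$

We write (8) for these posynomial constraints, taken over all rows. By (7), under Assumptions 1 and 2, $(JRGP)$ always splits into finitely many geometric programs. We now determine when one piece of (7) is enough.

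### 3.2 Euler-nonnegative patterns case

For a family of sets $\Sigma$, put $I_\Sigma(p)=\sum_{S\in\Sigma}(-1)^{|S|}p^S$. Let $\nu_\Delta$ be the signed measure with moments $p^S$ for $S\in\Delta$ and $0$ for $S\notin\Delta$. By (3), it vanishes outside $\Delta$, and for $W\in\Delta$,

$$\nu_\Delta(W)=p^WI_{\Delta/W}(p),\qquad\Delta/W=\{S\subseteq[K]\setminus W:S\cup W\in\Delta\}.\tag{9}$$

**Lemma 2.** If $p\ge0$ and $\sum_kp_k\le1$, then $0\le I_\Sigma(p)\le1$ for every nonempty family $\Sigma$ closed under taking subsets. For such $p$, every pattern satisfies $R_\Delta(p)\le I_\Delta(p)$.

*Proof.* Grouping the nonempty sets by their largest element gives

$$I_\Sigma(p)=1-\sum_{k:\{k\}\in\Sigma}p_kI_{\Sigma_k}(p),\qquad\Sigma_k=\{S\subseteq[k-1]:S\cup\{k\}\in\Sigma\}.$$

The first claim follows by induction on $|\Sigma|$. By (9), $\nu_\Delta$ is then feasible in (4), with value $I_\Delta(p)$. $\square$

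**Theorem 1.** Let $\Delta$ be Euler-nonnegative and $\epsilon\le1-1/\mathrm e$. Then

$$C_\Delta(\epsilon)=\Big\{z>0:\ (1-\epsilon)\Pi(z)+\sum_{W\ne\emptyset}\chi_\Delta(W)z^W\le1\Big\}.\tag{10}$$

Under Assumptions 1 and 2, $(JRGP)$ is therefore equivalent to the geometric program

$$(JRGP_\Delta)\qquad\min_{t,z,s>0}g_0(t)\quad\text{s.t.}\quad(8),\quad(1-\epsilon)\Pi(z)+\sum_{W\ne\emptyset}\chi_\Delta(W)z^W\le1.$$

*Proof.* For $\lambda_S=(-1)^{|S|}$ we have $\gamma_\lambda=\chi_\Delta\ge0$. Hence (5) gives $R_\Delta\ge I_\Delta$. By (6), the inequality in (10) says that $I_\Delta(p(z))\ge1-\epsilon$. This proves one inclusion.

Conversely, let $z\in C_\Delta(\epsilon)$ and $p=p(z)$. Then

$$\mathrm e^{-1}\le R_\Delta(p)\le\prod_k(1-p_k)\le\exp\Big(-\sum_kp_k\Big).\tag{11}$$

So $\sum_kp_k\le1$, and Lemma 2 gives $I_\Delta(p)\ge R_\Delta(p)\ge1-\epsilon$. $\square$

### 3.3 Other patterns case

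We call a subset of $\mathbb R^K_{++}$ *convexifiable* if some $C^1$ diffeomorphism from $\mathbb R^K_{++}$ onto an open subset of $\mathbb R^K$ maps it onto a convex set. The logarithm does this for the set (10).

**Theorem 2.** Let $\epsilon\in(0,1)$. If $C_\Delta(\epsilon)$ is convexifiable, then $\Delta$ is Euler-nonnegative and (10) holds.

*Proof.* The case $K=1$ is immediate. Let $K\ge2$, write $C=C_\Delta(\epsilon)$, and let $\Phi$ be the diffeomorphism. We show that the pieces in (7) must meet tangentially, and that their low degree then prevents one piece from taking over from another.

*Step 1: pieces through a boundary point have the same normal.* Suppose that $h_\lambda(z)=\min_{\lambda'\in\Lambda}h_{\lambda'}(z)=1$. All partial derivatives of every $h_{\lambda'}$ are positive, so $z$ is a boundary point of $C$. Let $\xi\ne0$ be an outer normal of the convex set $\Phi(C)$ at $\Phi(z)$.

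If $\nabla h_\lambda(z)^\top d<0$, then $z+\theta d\in C$ for small $\theta>0$, and so $\xi^\top D\Phi(z)d\le0$. Hence $\nabla h_\lambda(z)$ is a positive multiple of $D\Phi(z)^\top\xi$. This vector does not depend on $\lambda$.

*Step 2: the active piece does not change along a coordinate line.* Write $z=(x,z_K)$ and $h_\lambda=A_\lambda(x)+z_KB_\lambda(x)$. The polynomials $A_\lambda$ and $B_\lambda$ are affine in each variable and have nonnegative coefficients. Also $A_\lambda(0)=1-\epsilon$ and $B_\lambda>0$. Put

$$\phi_\lambda=\frac{1-A_\lambda}{B_\lambda},\qquad\phi=\max_{\lambda\in\Lambda}\phi_\lambda,\qquad U=\{x>0:\phi(x)>0\}.$$

Then $C=\{(x,z_K):x\in U,\ 0<z_K\le\phi(x)\}$. The set $U$ is open and nonempty, and $0<x'\le x\in U$ implies $x'\in U$. By Step 1, all $\phi_\lambda$ attaining the maximum at a point of $U$ have the same gradient there.

Let $L$ be the intersection of $U$ with a line parallel to a coordinate axis. It is an open interval, with coordinate $\theta$. We claim that if $\phi=\phi_\lambda$ on a subinterval $J$ of positive length, then $\phi=\phi_\lambda$ on $L$.

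Take $J$ maximal, and suppose that it has an endpoint $\theta_0\in L$. Since $\Lambda$ is finite, some $\lambda'$ satisfies $\phi_{\lambda'}>\phi_\lambda$ at points tending to $\theta_0$. Both functions attain the maximum at $\theta_0$, so their difference and its derivative vanish there. On $L$,

$$\phi_{\lambda'}-\phi_\lambda=\frac{(1-A_{\lambda'})B_\lambda-(1-A_\lambda)B_{\lambda'}}{B_\lambda B_{\lambda'}}.$$

The numerator has degree at most two, has a double root at $\theta_0$, and is positive somewhere. It therefore equals $\kappa(\theta-\theta_0)^2$ with $\kappa>0$. Then $\phi_{\lambda'}>\phi$ in the interior of $J$, a contradiction.

*Step 3: one piece is all of $C$.* The finitely many relatively closed sets $\{\phi=\phi_\lambda\}$ cover $U$, so one of them has a nonempty interior $E$. Fix this $\lambda$.

Let $x\in E$, and let $x'\in U$ differ from $x$ in one coordinate. For every point near $x'$, the line through it in that coordinate direction meets $E$ in a nonempty open set. Step 2 gives $x'\in E$. Any two points of $U$ are joined by such moves, passing through their coordinatewise minimum. Hence $E=U$ and $C=\{z>0:h_\lambda(z)\le1\}$.

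*Step 4: identification of $\lambda$.* Let $S\in\Delta$ be nonempty. Choose $z\ge0$ with support exactly $S$ and $(1-\epsilon)\Pi(z)=1$. The events indexed by $S$ are independent and the others are null, so for $0<\theta<1$,

$$R_\Delta(p(\theta z))=1/\Pi(\theta z)>1-\epsilon.$$

By continuity, $\theta z$ is a limit of points of $C$, so $h_\lambda(\theta z)\le1$. Letting $\theta\to1$ gives $G_\lambda(z)\le0$, and hence $\gamma_\lambda(S)=0$.

Together with $\lambda_\emptyset=1$, these triangular equations have the unique solution $\lambda_S=(-1)^{|S|}$. Thus $\chi_\Delta=\gamma_\lambda\ge0$, and (10) holds. $\square$

**Remark 1.** This nonconvexity occurs in the original variables too. Take $M=K$, $g_k(t)=c^kt_k$, and Assumption 2(a) with $\mu^k=1$. The feasible set of $(JRGP)$ is then $\{p(z):z\in C_\Delta(\epsilon)\}$. If $\Delta$ is not Euler-nonnegative, this set is not convexifiable, however small $\epsilon$ is.

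**Corollary 1.** For $\epsilon\le1-1/\mathrm e$, the set $C_\Delta(\epsilon)$ is convexifiable if and only if $\Delta$ is Euler-nonnegative. In particular:

(i) If $\Delta$ consists of all sets of size at most $q$, where $1\le q<K$, the condition is that $q$ be odd.

(ii) If $\Delta$ consists of $\emptyset$ and the vertices and edges of a graph, the condition is that the graph be a forest.

(iii) If $\Delta$ consists of all cliques of a graph, the condition is that the graph be chordal.

*Proof.* The equivalence follows from Theorems 1 and 2. In (i), $\chi_\Delta(W)=(-1)^{q-1}\binom{|W|-1}{q}$. In (ii), $\chi_\Delta(W)$ is $|W|-1$ minus the number of edges inside $W$.

In (iii), an induced cycle of length at least four has $\chi_\Delta=-1$. In a chordal graph, every nonempty induced subgraph has a vertex whose neighbours form a clique. The cliques containing that vertex contribute $1$ to (2) if it is isolated, and $0$ otherwise. By induction, $\chi_\Delta(W)+1$ is the number of components induced on $W$. $\square$

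## 4 Uncertainty sets with $q$-wise independent rows

In this section $1\le q<K$ and $m=K-q+1\ge2$. The pattern consists of all sets of size at most $q$, and we write $R_q$ and $C_q(\epsilon)$.

Let $e_j$ be the $j$th elementary symmetric polynomial, and let $x_{-i}$ be $x$ with entry $i$ removed. Define

$$T_n(x)=\sum_{j=0}^n(-1)^je_j(x),\qquad H_q(z)=\sum_{n>q}\binom{n-1}{q}e_n(z),$$

with $T_{-1}=0$. Then $I_\Delta=T_q$. For odd $q$, (6) gives $T_q(p(z))=(1-H_q(z))/\Pi(z)$.

### 4.1 The worst-case probability

**Lemma 3.** Let $n\ge0$, and let $x\in[0,1]^N$ be such that every sum of at most $m$ entries is at most $1$.

(a) If $N=m+n-1$, then $T_n(x)\ge0$.

(b) If $N=m+n$ and $y\ge\max_ix_i$, then $Q_n(x,y):=\sum_{i=0}^ny^iT_{n-i}(x)\ge0$.

*Proof.* (a) The cases $n=0,1$ are immediate. We use induction and the identity

$$T_n(x)=(1-x_i)T_{n-1}(x_{-i})+(-1)^ne_n(x_{-i}).$$

For even $n$, both terms are nonnegative. For odd $n\ge3$, apply the identity to $x_1$ and then to $x_N$. Since $T_{n-2}(x_2,\dots,x_{N-1})\ge0$ by induction,

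$$T_n(x)\ge(1-x_1)\,e_{n-1}(x_2,\dots,x_{N-1})-e_n(x_2,\dots,x_N).$$

Grouping monomials by their $n-1$ smallest indices gives

$$e_n(x_2,\dots,x_N)=\sum_{S\subseteq\{2,\dots,N-1\},\ |S|=n-1}x^S\sum_{k>\max S}x_k.$$

As $\max S\ge n$, the inner sum has at most $N-n=m-1$ terms, and $x_1$ is not among them. It is therefore at most $1-x_1$, and $T_n(x)\ge0$.

(b) The number $Q_n(x,y)$ is the coefficient of $\theta^n$ in $\prod_k(1-x_k\theta)/[(1-\theta)(1-y\theta)]$. Since

$$\frac{1-x_1\theta}{1-y\theta}=1+\frac{(y-x_1)\theta}{1-y\theta},$$

we have $Q_n(x,y)=T_n(x_{-1})+(y-x_1)Q_{n-1}(x_{-1},y)$. Now use (a) and induction from $Q_0=1$. $\square$

**Theorem 3.** Let $1>p_1\ge\dots\ge p_K>0$.

(a) For odd $q$,
$$R_q(p)\ge T_q(p),$$
with equality if and only if $p_1+\dots+p_m\le1$.

(b) For even $q$ and every $j$,
$$R_q(p)\ge(1-p_j)T_{q-1}(p_{-j}).$$
For $j=1$, equality holds if and only if $p_2+\dots+p_{m+1}\le1$.

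Here $1-R_q(p)$ is the largest probability of a union of $q$-wise independent events with probabilities $p_k$. The inequalities are Bonferroni's, applied in (b) after conditioning on one event. The content of the theorem is the equality criterion.

*Proof.* (a) The inequality follows from (5). By (9), for $|W|\le q$,

$$\nu_\Delta(W)=p^W\,T_{q-|W|}\big((p_k)_{k\notin W}\big).$$

The argument has $m+(q-|W|)-1$ entries. If $p_1+\dots+p_m\le1$, Lemma 3(a) gives $\nu_\Delta\ge0$, so equality holds.

Conversely, suppose equality holds. Since $\chi_\Delta(W)>0$ for $|W|>q$, (5) shows that an optimal measure vanishes on all such $W$. It then has the moments of $\nu_\Delta$, and so equals $\nu_\Delta$. Its mass at $W=\{m+1,\dots,K\}$ is $p^W(1-p_1-\dots-p_m)$, which must be nonnegative.

(b) Under any feasible measure, conditionally on $j\notin W$, the other $K-1$ events are $(q-1)$-wise independent with unchanged probabilities. Hence

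$$R_q(p)\ge(1-p_j)R_{q-1}(p_{-j})\ge(1-p_j)T_{q-1}(p_{-j}).$$

Replacing $(K,q)$ by $(K-1,q-1)$ does not change $m$, so (a) shows that the stated condition is necessary.

Suppose now that the condition holds, and put $y=p_1$. We define three measures on the subsets of $\{2,\dots,K\}$.

- $\nu_0$ is the optimal measure from (a) for $p_{-1}$ and $q-1$. Its moments are $p^S$ for $|S|\le q-1$, and zero otherwise.
- $\nu_1$ is $y^{q-1}$ times the product measure with probabilities $p_k/y$. Its moments are $y^{q-1-|S|}p^S$.
- $\nu_2$ is the signed measure with moments $(1-y^{q-1-|S|})p^S$ for $|S|\le q-2$, and zero otherwise.

We check that $\nu_2\ge0$. It vanishes on sets of size greater than $q-2$. For $|V|\le q-2$, put $n=q-2-|V|$ and $x=(p_k)_{k\notin V\cup\{1\}}$, which has $m+n$ entries. By (3) and Lemma 3(b),

$$\nu_2(V)=p^V\sum_{i=0}^n(-1)^i(1-y^{n+1-i})e_i(x)=(1-y)\,p^VQ_n(x,y)\ge0.$$

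Thus $\nu_1+\nu_2$ is a probability measure. Its moments are $p^S$ for $|S|\le q-1$, and $p^S/y$ for $|S|=q$.

For $V\subseteq\{2,\dots,K\}$, set

$$\nu(V)=(1-y)\nu_0(V),\qquad\nu(V\cup\{1\})=y\big(\nu_1(V)+\nu_2(V)\big).$$

Let $1\notin S$. If $|S|\le q-1$, then $\hat\nu(S)=p^S$ and $\hat\nu(S\cup\{1\})=yp^S$. If $|S|=q$, then $\hat\nu(S)=y\cdot p^S/y=p^S$. So $\nu$ is feasible, and $\nu(\emptyset)=(1-p_1)T_{q-1}(p_{-1})$. $\square$

### 4.2 Odd order case

**Theorem 4.** Let $q$ be odd, and put

$$\epsilon^*(K,q)=1-\sum_{j=0}^q\binom mj\Big(-\frac1m\Big)^j.$$

Then $C_q(\epsilon)$ is convexifiable if and only if $\epsilon\le\epsilon^*(K,q)$. In that case, under Assumptions 1 and 2, $(JRGP)$ is equivalent to the geometric program

$$\begin{aligned}(JRGP_q)\qquad\min_{t,z,s,b>0}\quad&g_0(t)\\ \text{s.t.}\quad&(8),\\&(1+z_k)b_{k-1,j}+z_kb_{k-1,j-1}\le b_{k,j},\quad k\in[K],\ 0\le j\le\min\{k,q\},\\&(1-\epsilon)b_{K,0}+\sum_{k=q+1}^Kz_kb_{k-1,q}\le1.\end{aligned}$$

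Here $b_{0,0}=1$, and $b_{k,j}$ stands for $0$ if $j<0$ or $j>k$. There are $O(Kq)$ auxiliary variables and constraints.

*Proof.* Let $\tau=1-\epsilon^*(K,q)$. We first show that $T_q(x)\le\tau$ on the simplex $\{x\in\mathbb R^m_+:\sum_ix_i=1\}$. If two entries vary with a fixed sum, $T_q$ is a constant plus their product times $T_{q-2}$ of the other entries. This last factor is nonnegative by Lemma 2. So $T_q$ is Schur-concave on the simplex, and its maximum is $T_q(1/m,\dots,1/m)=\tau$.

Let $\epsilon\le\epsilon^*(K,q)$, $z\in C_q(\epsilon)$ and $p=p(z)$. Suppose that some $m$ entries of $p$ sum to more than one. Scale them down to sum one and set the others to zero, obtaining $p'$. Lemmas 1 and 2 give

$$1-\epsilon\le R_q(p)<R_q(p')\le T_q(p')\le\tau,$$

a contradiction. Hence $R_q(p)=T_q(p)$ by Theorem 3(a). Since $R_q\ge T_q$ everywhere,

$$C_q(\epsilon)=\{z>0:(1-\epsilon)\Pi(z)+H_q(z)\le1\}.\tag{12}$$

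Now let $\epsilon>\epsilon^*(K,q)$. Near $(1/m,\dots,1/m,0,\dots,0)$, choose $p\in(0,1)^K$ whose first $m$ entries sum to more than one, with $T_q(p)>1-\epsilon$. Increase all its odds by a common factor until $T_q=1-\epsilon$. At that point $R_q>1-\epsilon$ by Theorem 3(a). A slightly larger factor gives a point of $C_q(\epsilon)$ that violates the inequality in (12). So (10) fails, and by Theorem 2 the set is not convexifiable.

Finally, by Pascal's rule, the smallest solution of the recursive constraints is $b_{k,j}=\sum_{W\subseteq[k]}\binom{|W|}{j}z^W$. For this solution $b_{K,0}=\Pi(z)$. Grouping sets by their largest element gives $\sum_kz_kb_{k-1,q}=H_q(z)$. So the constraints on $b$ are solvable exactly when $z$ lies in (12). $\square$

**Remark 2.** We have $\epsilon^*(K,1)=1$ and $\epsilon^*(K,3)=\frac23+\frac1{3(K-2)^2}$. Letting $K\to\infty$ and then $q\to\infty$ gives $\epsilon^*(K,q)\to1-1/\mathrm e$. The constant in Theorem 1 therefore cannot be increased.

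### 4.3 Even order case

**Theorem 5.** Let $q$ be even. Then $C_q(\epsilon)$ is not convexifiable for any $\epsilon\in(0,1)$. For $\epsilon\le1-1/\mathrm e$,

$$C_q(\epsilon)=\bigcup_{j=1}^K\big\{z>0:(1-\epsilon)\Pi(z)+H_{q-1}(z_{-j})\le1\big\},\tag{13}$$

and $\log C_q(\epsilon)$ is not a union of fewer than $K$ convex sets. For such $\epsilon$, under Assumptions 1 and 2, $(JRGP)$ is solved by taking the best of $K$ geometric programs, each with $O(Kq)$ auxiliary variables and constraints.

*Proof.* The pattern is not Euler-nonnegative, so Theorem 2 gives the first claim.

The $j$th inequality in (13) says that $(1-p_j)T_{q-1}(p_{-j})\ge1-\epsilon$, where $p=p(z)$. Hence (13) follows from Theorem 3(b) and (11). For the $j$th program, use the recursion of Theorem 4 with order $q-1$ on $z_{-j}$, and replace $1-\epsilon$ by $(1-\epsilon)(1+z_j)$.

To count the pieces, we use a midpoint argument as in Lubin et al. (2022). Let $f_j(v)$ be the $j$th left-hand side in (13), as a function of $v=\log z$. Choose $v^*$ with equal entries such that all $f_j(v^*)=1$. Let $\mathbf 1_j$ denote the $j$th unit vector. By symmetry, and because $K-1\ge q$,

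$$\nabla f_j(v^*)=\alpha\mathbf 1-\beta\mathbf 1_j\qquad\text{with }\alpha>\beta>0.$$

Put $d^j=\mathbf 1_j-\frac{\alpha-3\beta/4}{K\alpha-\beta}\mathbf 1$. Then $\nabla f_i(v^*)^\top d^j$ equals $-\beta/4$ if $i=j$, and $3\beta/4$ otherwise.

For small $\theta>0$, the $K$ points $v^*+\theta d^j$ therefore lie in $\log C_q(\epsilon)$. For $j\ne l$, every $f_i$ has derivative at least $\beta/4$ in the direction $(d^j+d^l)/2$. So for small $\theta$, all midpoints of these points are infeasible, and no convex subset contains two of them. $\square$

## 5 Complexity of the nonconvex cases

Consider problems with several joint chance constraints, each on its own $K$ rows, with a fixed pattern $\Delta$. Under the hypotheses of Theorem 1, these are geometric programs of polynomial size. Every pattern that is not Euler-nonnegative leads to a hard problem.

**Theorem 6.** Consider systems of deterministic monomial constraints and joint chance constraints whose rows are monomials satisfying Assumptions 1 and 2(a), with rational means and exponents.

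(a) Fix $\epsilon\in(0,1)$ and a pattern $\Delta$ that is not Euler-nonnegative. There is $\delta>0$ such that, with an unrestricted number of joint chance constraints of pattern $\Delta$, it is NP-hard to distinguish feasibility at tolerance $\epsilon-\delta$ from infeasibility at tolerance $\epsilon+\delta$.

(b) With a single joint chance constraint, deciding feasibility is NP-hard when the pattern and $\epsilon\le1/2$ are part of the input. This holds even if the pattern only asserts pairwise independence within disjoint triples.

*Proof.* We reduce from 3-SAT with $n$ variables.

(a) Let $\rho(v)=R_\Delta\big((\min\{1,\mathrm e^{v_k}\})_k\big)$. The closed set $\{\rho\ge1-\epsilon\}$ is the image of $C_\Delta(\epsilon)$ under $z\mapsto\log p(z)$, so it is not convex by Theorem 2. Hence some segment $v+\theta d$, $0\le\theta\le1$, meets it exactly in its two endpoints.

Shift this segment slightly in the direction $-\mathbf 1$. By Lemma 1 and compactness, for some $\delta>0$,

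$$\rho(v+\theta d)>1-\epsilon+\delta\ \ \text{for }\theta\in\{0,1\},\qquad\rho(v+\theta d)<1-\epsilon-\delta\ \ \text{for }\theta\in[\tfrac14,\tfrac34].$$

These conditions are open in $(v,d)$. We may thus assume that $\mu^k=\mathrm e^{v_k}$ and $a_k=d_k/\log2$ are rational. These numbers do not depend on the formula.

For variable $i$, introduce $t_i\in[1,2]$ and a joint chance constraint with rows $c^kt_i^{a_k}\le1$ and means $\mu^k$. By Proposition 1, its worst-case probability is $\rho(v+d\log_2t_i)$. Represent the two literals by $t_i$ and $2/t_i$. For each clause, require the product of its three literals to be at least $2$.

A satisfying assignment gives a point in $\{1,2\}^n$ that is feasible at tolerance $\epsilon-\delta$. Conversely, feasibility at tolerance $\epsilon+\delta$ forces $\log_2t_i\notin[\frac14,\frac34]$. Declare variable $i$ true if $\log_2t_i>\frac34$. Three false literals have product less than $2^{3/4}$, so every clause is satisfied.

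(b) Put $\eta=1/(8n)$ and $\tau=1+\eta/2$. For variable $i$, introduce $t_i\in[1/\tau,\tau]$ and three pairwise independent rows with $\bar p=(\eta t_i,\eta,\eta/t_i)$. Let $r_i=\max\{t_i,1/t_i\}$. By Theorem 3(b), the worst-case failure probability of this triple is $u(r_i)$, where

$$u(r)=1-(1-\eta r)(1-\eta-\eta/r).$$

Since $(1-\eta)\tau^2<1$, we have $u'(r)=\eta(1-\eta-r^{-2})<0$ on $[1,\tau]$. Also $0<u\le3\eta$ there.

The worst-case failure probability of all $3n$ rows is at most $\sum_iu(r_i)\le3/8$. This bound is attained: keep the masses that the optimal measure of each triple gives to nonempty sets, and put the remaining mass on $\emptyset$.

With $\epsilon=nu(\tau)$, the chance constraint therefore holds exactly when every $t_i\in\{\tau,1/\tau\}$. Represent the literals by $t_i$ and $1/t_i$, and require the product in each clause to be at least $1/\tau$. The system is feasible exactly when the formula is satisfiable. $\square$

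## 6 Numerical example

We return to the box of Section 1, with common mean $\mu$ and $\epsilon\le1-1/\mathrm e$. A feasible box has violation probabilities $p=\mu(hw,h\zeta,w\zeta)$ and volume $(p_1p_2p_3/\mu^3)^{1/2}$. The vector $p$ determines the box.

For arbitrary dependence the constraint is $\sum_kp_k\le\epsilon$, and the optimum is $p_k=\epsilon/3$. For mutual independence it is $\prod_k(1-p_k)\ge1-\epsilon$, and the optimum is $p_k=1-(1-\epsilon)^{1/3}$.

For pairwise independence, the first piece of (13) is $(1-p_1)(1-p_2-p_3)\ge1-\epsilon$. The strictly concave function $\sum_k\log p_k$ has a unique maximizer on this convex piece. The Lagrange conditions give

$$p_1=\frac{\theta}{1+\theta},\qquad p_2=p_3=\frac{\theta}{1+2\theta},\qquad\text{where }\theta>0\text{ and }(1+\theta)(1+2\theta)=\frac1{1-\epsilon}.$$

The other two pieces give the permutations of this solution. Table 1 evaluates these formulas.

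**Table 1:** Optimal boxes for $\epsilon=0.05$ and $\mu=0.01$

| Independence | $p_1$ | $p_2=p_3$ | Volume | Number of optima |
|---|---|---|---|---|
| None assumed | 0.016667 | 0.016667 | 2.152 | 1 |
| Pairwise | 0.017048 | 0.016762 | 2.189 | 3 |
| Mutual | 0.016952 | 0.016952 | 2.207 | 1 |

The cube in the last line is infeasible under pairwise independence, where its worst-case violation probability is $0.05028$. Such gaps are small in general. Every $R_\Delta(p)$ lies between $1-\sum_kp_k$ and $\prod_k(1-p_k)$, and these differ by $O(\epsilon^2)$ at feasible points. At small tolerances, the pattern thus has only a second-order effect on the reliability, although it decides convexity.

## Conclusion

For $\epsilon\le1-1/\mathrm e$, the admissible risk allocations of a joint chance constraint can be made convex exactly when the independence pattern is Euler-nonnegative. They then satisfy a single posynomial inequality in the odds of violation. Every other pattern is nonconvex at all tolerances and can encode 3-SAT. Under $q$-wise independence with $q<K$, the two cases alternate with the parity of $q$.

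We have not determined $R_q$ outside the ranges of Theorem 3, or the exact convexity threshold of a general Euler-nonnegative pattern.
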